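# Label noise can make the hypothesis-margin loss select the worst Mahalanobis distance metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang's boosting approach learns a Mahalanobis metric for nearest neighbor classification by reducing an exponential loss of hypothesis margins, and it leaves noisy data as an open issue. We show that better minimization of this loss cannot settle the issue. Let two-class labels be flipped independently with probability $\eta\in(0,1/2)$, and put $R=2\eta(1-\eta)$. On an atomless distribution, the error of every fixed full-rank metric tends to $R$, and no data-dependent full-rank metric has error asymptotically above $1-R$. For every $\eta$ and $\varepsilon>0$, we construct a bounded distribution with linearly separable clean labels, in a dimension depending on $\eta$ and $\varepsilon$, on which this worst value is approached. With probability tending to one, every metric that attains an $\varepsilon$-fraction of the possible loss reduction has error at least $1-R-\varepsilon$. In three dimensions we obtain error at least $1/2-\varepsilon$ for a wide class of unbounded losses of at most exponential growth, including the hinge and logistic losses. Both constructions are mixtures of uniform distributions on parallel squares. In contrast, near-minimizers of a bounded decreasing loss have asymptotic error $O(\eta)$ on atomless distributions.

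*Keywords:* Distance metric learning; Hypothesis margins; Boosting approaches; Label noise

## 1. Introduction

The hypothesis margin of a sample compares the distance to its nearest miss with the distance to its nearest hit [2]. It underlies several methods that adapt a metric to the nearest neighbor (NN) classifier [3,4]. Chang [1] sums an exponential function of these margins over the training set and reduces the resulting loss by boosting. The loss bounds the leave-one-out error and decreases at an AdaBoost-type rate. The treatment of noisy data is left in [1] for further study.

For linear classifiers, the effect of noise is well understood. Long and Servedio [5] showed that random label noise can reduce the minimizer of a convex potential to the accuracy of a fair coin, whereas the zero-one loss tolerates such noise [7]. Mansour et al. [6] traced the failure to the linear model class: on the same data, their booster recovers the Bayes rule with richer models, including NN classifiers. In metric learning, Levi et al. [8] showed that noise makes optimal triplet embeddings collapse each class, and Alishahi et al. [9] gave positive results for learning a linear metric from noisy pair labels. These works do not treat a loss in which the nearest hit and miss change with the metric.

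There is reason to expect such a loss to be harmless. With noise rate $\eta$, the NN error under every fixed full-rank metric tends to $R=2\eta(1-\eta)$ [10,11]. With enough data, the choice of metric therefore seems not to matter. We show that this expectation is false, even for a bounded distribution that does not change with the sample size and whose clean labels are linearly separable.

First, every unbounded loss satisfying the regularity and growth conditions of Section 2.1 can be driven to error $1/2-\varepsilon$ in three dimensions. Convexity is not needed.

Second, in a sufficiently high dimension, the exponential loss of [1] can be driven to error $1-R-\varepsilon$. The value $1-R$ is asymptotically the largest error that any full-rank metric can have. With one percent noise, for example, the Euclidean metric errs on about 2% of the test samples, while the learned metric errs on about 98%.

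Both lower bounds hold for every metric that attains an $\varepsilon$-fraction of the possible loss reduction, so they do not depend on the optimization method. We also show that, on atomless distributions, boundedness of the loss is exactly what prevents failure at small noise rates.

Section 2 gives the results and the two constructions. Section 3 discusses their scope, and Section 4 concludes. The proofs are in the appendices.

## 2. The main results

### 2.1. The loss function

A sample $(\mathbf x,y)\sim\mathcal D$ consists of a vector $\mathbf x\in\mathbb R^n$ and a label $y\in\{-1,1\}$. The label is obtained by flipping a *clean label* $y^*(\mathbf x)$ independently with probability $\eta\in(0,1/2)$. We write $R=2\eta(1-\eta)$ and call $\mathcal D$ *atomless* if the law of $\mathbf x$ has no atoms. The training set consists of $N$ independent samples. All limits are taken as $N\to\infty$ with $\mathcal D$ fixed.

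A *metric* is a positive semi-definite matrix $\mathbf M$, and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^T\mathbf M\mathbf x$. The squared distances to the nearest hit and miss, and the hypothesis margin, are

$$h_i=\min_{j\ne i,\ y_j=y_i}\|\mathbf x_i-\mathbf x_j\|_{\mathbf M}^2,\qquad m_i=\min_{y_j\ne y_i}\|\mathbf x_i-\mathbf x_j\|_{\mathbf M}^2,\qquad z_i=m_i-h_i .$$

We set $z_i=0$ if there is no hit or no miss. For a function $\phi$, define

$$B_\phi(\mathbf M)=\frac1N\sum_{i=1}^N\phi(z_i).$$

The loss $B$ of [1] is the case $\phi(z)=e^{-z}$. Since $B_\phi(\mathbf 0)=\phi(0)$, we call $\phi(0)-B_\phi(\mathbf M)$ the *loss reduction* of $\mathbf M$. Data-dependent metrics $\hat{\mathbf M}_N$ are *near-minimizers* if $B_\phi(\hat{\mathbf M}_N)-\inf B_\phi\to0$ in probability.

Denote by $\hat{er}_{loo}(\mathbf M)$ the leave-one-out error of the NN classifier and by $er_{\mathcal D}(\mathbf M)$ its generalization error, with ties broken by the smallest index. Counting ties as errors, as in [1], would only strengthen our lower bounds.

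**Definition 1.** A function $\phi$ is *admissible* if it is continuous and nonincreasing, tends to $0$ at $+\infty$, has a negative derivative at $0$, and satisfies $\phi(z)\le be^{b|z|}$ for some $b>0$.

The exponential, logistic, hinge and squared hinge losses are admissible and unbounded.

### 2.2. The range of the error

The following proposition identifies the best and the worst that a metric can do.

**Proposition 1.** *Fix an integer $k\ge1$ and $\varepsilon>0$. With probability tending to one, both errors lie in $[R-\varepsilon,\,1-R+\varepsilon]$ simultaneously for all metrics under which no more than $k$ training vectors are at mutual distance zero. If $\mathcal D$ is atomless, this covers all full-rank metrics, and both errors tend to $R$ in probability for each fixed full-rank metric.*

**Proof.** See Appendix A.

### 2.3. A lower bound for unbounded losses

Write a vector as $(\mathbf v,\mathbf u)$, with *horizontal* part $\mathbf v\in\mathbb R^2$. A *plate* is a set $Q\times\{\mathbf u\}$, where $Q$ is an axis-parallel square of side at most one. A *plate distribution* is a finite mixture of uniform distributions on disjoint plates, with a constant clean label on each plate. The *density* of a plate is its mass divided by its area. Plate distributions are bounded and atomless.

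**Theorem 2.** *Let $\phi$ be admissible and unbounded, and let $\eta,\varepsilon\in(0,1/2)$. There are $\Delta>0$ and a plate distribution in $\mathbb R^3$, with linearly separable clean labels and noise rate $\eta$, such that with probability tending to one:*

(a) *some metric has $B_\phi(\mathbf M)\le\phi(0)-\Delta$;*

(b) *every metric with $B_\phi(\mathbf M)\le\phi(0)-\varepsilon\Delta$ has $\hat{er}_{loo}(\mathbf M)\ge\frac12-\varepsilon$ and $er_{\mathcal D}(\mathbf M)\ge\frac12-\varepsilon$.*

**Proof.** See Appendix C.

The clean label is the sign of the third coordinate, and the plates are as follows.

| Group | Plates | Mass of each plate |
|---|---|---|
| Majority | $[2,3]\times[0,1]\times\{\pm\tau\}$ | $(1-\alpha)/2$ |
| Anchor | $[0,1]^2\times\{1\}$ | $\alpha-\beta$ |
| Stack | $[0,1]^2\times\{j\}$, $j=2,\dots,K+1$ | $\beta/K$ |

A metric that ignores the third coordinate merges the stack into the anchor and reduces the loss there. A metric that separates the two majority plates also isolates the sparse stack plates. Flipped labels on the stack then produce large negative margins, unless the metric is scaled down so far that almost no reduction remains.

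### 2.4. A tight lower bound for the exponential loss

**Theorem 3.** *Let $\eta,\varepsilon\in(0,1/2)$. There are a dimension $n$, a number $\Delta>0$, and a plate distribution in $\mathbb R^n$, with linearly separable clean labels and noise rate $\eta$, such that with probability tending to one:*

(a) *some metric has $B(\mathbf M)\le1-\Delta$;*

(b) *every metric with $B(\mathbf M)\le1-\varepsilon\Delta$ has $\hat{er}_{loo}(\mathbf M)\ge1-R-\varepsilon$ and $er_{\mathcal D}(\mathbf M)\ge1-R-\varepsilon$.*

**Proof.** See Appendix D.

Here $n=2+d$ with $d$ odd, and the clean label is $+1$ exactly when the coordinates of $\mathbf u$ have a positive sum. Let $Q_0=[0,\omega]^2$ and $Q_j=[2j,2j+d^{-1/2}]\times[0,d^{-1/2}]$ for $1\le j\le d$. Let $\Theta$ be a finite set of unit vectors such that every unit vector in $\mathbb R^d$ has inner product at least $1/2$ with some member of $\Theta$. Within each group below, the plates have equal masses.

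| Group | Plates | Total mass |
|---|---|---|
| Anchors | $Q_j\times\{\mathbf 0\}$ and $Q_j\times\{\mathbf e_j\}$, $1\le j\le d$ | $\alpha$ |
| Hub | $Q_0\times\{\mathbf 0\}$ | $\alpha$ |
| Rim | $Q_0\times\{\omega\tau\boldsymbol\sigma/\sqrt d\}$, $\boldsymbol\sigma\in\{\pm1\}^d$, $\sum_j\sigma_j>0$ | $1-2\alpha-\beta$ |
| Guards | $Q_0\times\{\ell\boldsymbol\theta\}$, $\boldsymbol\theta\in\Theta$ | $\beta=e^{-2\ell^2}$ |

To reduce the loss, a metric must put a weight growing with $N$ on the horizontal coordinates, although the label does not depend on them. Each sample then competes with only boundedly many candidate neighbors, however large $N$ is. The guards bound the spectral norm of the metric on the remaining coordinates, and the anchors force its trace there to be of order $d$. For such a metric, a rim sample is almost always closer to the hub than to another rim sample. The hub has the opposite clean label.

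### 2.5. An upper bound for bounded losses

**Theorem 4.** *Let $\phi$ be nonincreasing with $\phi(+\infty)=0<\phi(0)$ and $\phi(-\infty)<\infty$. If $\mathcal D$ is atomless, near-minimizers of $B_\phi$ satisfy*

$$er_{\mathcal D}(\hat{\mathbf M}_N)\le\frac{\phi(-\infty)}{\phi(0)}\,R+o_P(1).$$

**Proof.** See Appendix A.

The ratio equals one for the clipped loss $\mathcal L_\theta$, which [1] uses only in its generalization analysis. Theorems 2 and 4 together give a dichotomy.

**Corollary 5.** *For admissible $\phi$, let $W_\phi(\eta)$ be the supremum of $\limsup_N\mathbb E\,er_{\mathcal D}(\hat{\mathbf M}_N)$ over all dimensions, all atomless $\mathcal D$ with noise rate $\eta$, and all near-minimizers. If $\phi$ is bounded, then $W_\phi(\eta)=O(\eta)$. Otherwise $W_\phi(\eta)\ge1/2$ for every $\eta\in(0,1/2)$.*

## 3. Discussions

### 3.1. Limits of the boosting framework

The training guarantee of [1] is

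$$\hat{er}_{loo}(\mathbf M_T)\le B(\mathbf M_T)\le\prod_{t=1}^T\sqrt{1-\gamma_t^2},$$

where $\gamma_t$ is the edge in round $t$. On the distribution of Theorem 3, with probability tending to one, any run that brings this product below $1-\varepsilon\Delta$ returns a metric with error at least $1-R-\varepsilon$. This remains true with another base-learner, another step size, a rank constraint, or no null-space restriction. At a near-minimizer, the first inequality is asymptotically tight to within $R+\varepsilon$.

We do not claim that the particular base-learner of [1] reaches this loss level. The theorem says that every method either obtains less than an $\varepsilon$-fraction of the available reduction or returns a nearly worst metric. The averaged losses of BoostMDM-K and BoostMDM-G are not covered.

### 3.2. Comparisons with related results

The idea of letting a few groups of points steer the minimizer comes from Long and Servedio [5]. Their argument concerns a convex problem on finitely many points. Here the loss is not convex in $\mathbf M$, the neighbors depend on $\mathbf M$, and metrics that degenerate as $N$ grows must be controlled. Our results are consistent with those of Mansour et al. [6], but they show that a nonparametric classifier does not give protection once its metric is learned.

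The attraction of high-dimensional samples to a central class is known from Hall et al. [12], and Bleakley and Ramdas [13] give NN errors above $1/2$ with one training sample per class. Those effects concern small samples. Theorem 3 shows that the loss can recreate such an effect at all large sample sizes, for one fixed distribution.

## 4. Conclusion

Under random label noise, minimizing the exponential hypothesis-margin loss can move the NN classifier from its best asymptotic error $R$ to within $\varepsilon$ of its worst, $1-R$. Every unbounded admissible loss can fail in three dimensions, whereas bounded losses tolerate small noise on atomless distributions. Whether the hinge and logistic losses can also be driven to $1-R$ remains open.

## Appendix A. Proofs for Proposition 1 and Theorem 4

Besides the Vapnik–Chervonenkis and McDiarmid inequalities [11], we use two standard facts.

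- For fixed $p$, any $m$ linear functions on $\mathbb R^p$ have $O(m^p)$ sign patterns. Squared distances are linear in $\mathbf M$, so polynomially many comparisons between them have polynomially many joint outcomes.
- The space $\mathbb R^n$ is covered by finitely many cones, say $\Gamma_n$, in each of which nonzero vectors make angles below $\pi/3$ [15]. If $\mathbf a,\mathbf b$ lie in one cone and $0<|\mathbf a|\le|\mathbf b|$, then $|\mathbf a-\mathbf b|<|\mathbf b|$. We apply this after the map $\mathbf M^{1/2}$.

Below, $\Pr(z_1<t)$ and $\mathbb Ef(z_1)$ refer to a random training set and a deterministic metric.

**Lemma 6.** *The following quantities tend to zero in probability:*

(i) $\sup_{\mathbf M}|er_{\mathcal D}(\mathbf M)-\hat{er}_{loo}(\mathbf M)|$;

(ii) $\sup_{\mathbf M,t}\big|\frac1N\#\{i:z_i<t\}-\Pr(z_1<t)\big|$;

(iii) $\sup_{\mathbf M}|B_f(\mathbf M)-\mathbb Ef(z_1)|$, *for each bounded, continuous, nonincreasing $f$.*

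**Proof.** (i) We make the holdout comparison of Devroye and Wagner [14] uniform. Let $I$ be a set of $k=\lceil\sqrt N\rceil$ indices. For the NN classifier built from the samples outside $I$, let $e_I$ be its generalization error and $\hat e_I$ its error rate on $I$. Given those prototypes, the classifiers have polynomially many label patterns on any $2k$ points. Hence $\mathbb E\sup_{\mathbf M}|e_I-\hat e_I|=O(\sqrt{\ln N/k})$.

Now average over a uniformly random $I$. A given nearest neighbor is removed with probability at most $k/N$. Thus the averages of $e_I$ and $\hat e_I$ are within $k/N$ of $er_{\mathcal D}$ and $\hat{er}_{loo}$, respectively, for every $\mathbf M$. This proves (i).

(ii) Let $k=\lceil\ln^2N\rceil$, and let $r_i$ be the squared distance from $\mathbf x_i$ to its $k$th nearest neighbor. Put $\tilde z_i=\min(m_i,r_i)-\min(h_i,r_i)$. Then $\tilde z_i=z_i$ whenever the $k$ nearest neighbors include both labels. Given the vectors, polynomially many sets occur as such neighbor sets, and each has a single label with probability at most $2(1-\eta)^k$. So with probability $1-o(1)$, we have $\tilde z_i=z_i$ for all $i$ and $\mathbf M$. It therefore suffices to treat $G=\frac1N\#\{i:\tilde z_i<t\}$.

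Inserting a point $\mathbf p$ changes $\tilde z_i$ only if fewer than $k$ other points lie within distance $\|\mathbf p-\mathbf x_i\|_{\mathbf M}$ of $\mathbf x_i$. At most $k$ such $\mathbf x_i$ are at distance zero from $\mathbf p$, and at most $k$ others lie in each cone at $\mathbf p$. Hence replacing one sample changes $G$ by $O(k/N)$.

Let $G'$ be computed from an independent training set. Then $\mathbb E\sup|G-\mathbb EG|\le\mathbb E\sup|G-G'|$. Condition on the $2N$ samples, and exchange the $i$th samples of the two sets independently with probability $1/2$. As a function of these exchanges, $G-G'$ has mean zero and bounded differences $O(k/N)$. This function is determined by the signs of $O(N^3)$ linear functions of $(\mathbf M,t)$, namely the differences of two squared distances from a common point, with and without $t$ subtracted. McDiarmid's inequality and a union bound give $\mathbb E\sup|G-G'|=O(k\sqrt{\ln N/N})\to0$.

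(iii) Integrate (ii) over the level sets of $f$. □

**Proof of Proposition 1.** Condition on the vectors. The metrics in question produce polynomially many NN graphs. In each graph, a point is the nearest neighbor of at most $k$ points at distance zero and of at most one other point per cone. So one label changes $\hat{er}_{loo}$ by $O(1/N)$.

Two labels disagree with probability $R$ if their clean labels agree, and with probability $1-R$ otherwise. McDiarmid's inequality, a union bound and Lemma 6(i) give the first assertion.

For a fixed full-rank metric, $\mathbb E\,er_{\mathcal D}\to R$, because the expected NN error tends to $\mathbb E[2p(\mathbf x)(1-p(\mathbf x))]$ for every distribution, where $p(\mathbf x)=\Pr(y=1\mid\mathbf x)$ [11, Theorem 5.1]. Together with the lower bound just proved, this gives convergence in probability. □

**Proof of Theorem 4.** Three independent vectors almost surely satisfy $\mathbf x-\mathbf x'\ne\pm(\mathbf x-\mathbf x'')$. By Fubini's theorem, some full-rank $\mathbf M_0$ almost surely has no distance ties. When both labels occur at least twice,

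$$\inf B_\phi\le\lim_{s\to\infty}B_\phi(s\mathbf M_0)=\phi(-\infty)\,\hat{er}_{loo}(\mathbf M_0).$$

Also $\phi(0)\,\hat{er}_{loo}(\mathbf M)\le B_\phi(\mathbf M)$ for every $\mathbf M$. Apply Proposition 1 and Lemma 6(i). □

## Appendix B. Margins under plate distributions

Let $\mathbf A$ be the horizontal $2\times2$ block of $\mathbf M$, with eigenvalues $a_1\ge a_2$. For $r>0$, define

$$g(r)=\min(1,r/\sqrt{a_1})\,\min(1,r/\sqrt{a_2}),$$

where $r/0=\infty$. If $\mathbf A\ne\mathbf 0$, then $g$ increases continuously from $0$ to $1$. For $\kappa\ge1$,

$$\min(1,\kappa g(r))\le g(\kappa r)\le\kappa^2g(r).\tag{B.1}$$

Let $\psi(\mathbf M)$ be the probability that $\mathbf x_1$ and its nearest neighbor have different clean labels. If $\mathbf A\ne\mathbf 0$, every sphere meets every plate in a set of area zero. Ties then have probability zero, and, up to an exponentially small term from the convention $z_1=0$,

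$$\Pr(z_1<0)=R+(1-2R)\,\psi(\mathbf M).\tag{B.2}$$

In the next lemma, balls are closed balls of the $\mathbf M$-distance.

**Lemma 7.**

(i) *A ball of radius $r$ meets any plate in area at most $16g(r)$. If its center lies on that plate at Euclidean distance at least $\delta$ from the edges, the area is at least $\delta^2g(r)$.*

(ii) *If the ball of radius $r$ about $\mathbf x$ has mass at least $p/N$, then $\Pr(|z_1|>r^2\mid\mathbf x_1=\mathbf x)\le2e^{-\eta p/2}$.*

(iii) *If also the concentric ball of radius $r'>r$ has mass at most $p'/N$, then $\Pr(z_1\le r^2-r'^2\mid\mathbf x_1=\mathbf x)\ge\eta pe^{-p'}-o(1)$. For fixed $p,p'$, the error term is uniform in $\mathbf M$ and $\mathbf x$.*

**Proof.** (i) Work in the eigenbasis of $\mathbf A$, and put $w_i=\min(1,r/\sqrt{a_i})$. The difference of two points of the intersection lies in the rectangle with half-sides $2w_1,2w_2$. Under the additional hypothesis, the intersection contains the ellipse with semi-axes $\delta w_1,\delta w_2$.

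(ii) Each label is absent from the other samples in the ball with probability at most $(1-\eta p/N)^{N-1}$. If both labels are present, then $|z_1|\le r^2$.

(iii) With probability at least $(N-1)(\eta p/N)(1-p'/N)^{N-2}$, the larger ball contains exactly one other sample, and that sample is a miss in the smaller ball. The probability that no hit exists anywhere is exponentially small. □

When $\mathbf A$ has full rank, completing the square gives

$$\|(\mathbf v,\mathbf u)\|_{\mathbf M}^2=\|\mathbf v+\mathbf S\mathbf u\|_{\mathbf A}^2+\|\mathbf u\|_{\mathbf C}^2,$$

with a $2\times(n-2)$ matrix $\mathbf S$ and a positive semi-definite matrix $\mathbf C$. Consider a sequence of metrics such that

$$a_2\to\infty,\qquad \pi N/\sqrt{\det\mathbf A}\to\lambda\in(0,\infty).\tag{B.3}$$

Pass to a subsequence along which, for each pair of plates, $\mathbf S(\mathbf u-\mathbf u')$ and $\|\mathbf u-\mathbf u'\|_{\mathbf C}^2$ converge, possibly to infinity. A plate $Q'\times\{\mathbf u'\}$ is *present* at $\mathbf x=(\mathbf v,\mathbf u)$ if the limit of $\mathbf v+\mathbf S(\mathbf u-\mathbf u')$ lies in $Q'$. Its *offset* is the limit of $\|\mathbf u-\mathbf u'\|_{\mathbf C}^2$.

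The *limit model* is defined as follows. Draw $(\mathbf x,y)\sim\mathcal D$. Each present plate, of density $q'$, contributes an independent Poisson process of rate $\lambda q'$ on $[\text{offset},\infty)$. Its points carry the clean label of that plate, flipped independently with probability $\eta$. Let $Z$ be the position of the first miss minus the position of the first hit.

**Lemma 8.** *Along the subsequence, $z_1\to Z$ in distribution, and $\psi$ tends to the probability that the first point has a clean label different from $y^*(\mathbf x)$. If $\mathbf x$ lies on a plate of density $q$, then*

$$\mathbb E\big[|Z|\mid\mathbf x\big]\le 2/(\eta\lambda q).\tag{B.4}$$

**Proof.** The ball of squared radius $t$ about $\mathbf x$ cuts the plane of $Q'\times\{\mathbf u'\}$ in an ellipse. This ellipse has center $\mathbf v+\mathbf S(\mathbf u-\mathbf u')$, area $\pi(t-\|\mathbf u-\mathbf u'\|_{\mathbf C}^2)_+/\sqrt{\det\mathbf A}$, and diameter tending to zero. For almost every $\mathbf x$, the limiting center is not on the boundary of $Q'$. The expected number of samples of that plate in the ball therefore tends to $\lambda q'(t-\text{offset})_+$ if the plate is present, and to zero otherwise.

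The Poisson limit theorem gives convergence of the labeled point processes. The plate of $\mathbf x$ is present with offset zero and supplies each label at rate at least $\eta\lambda q$. Thus the first hit and the first miss are tight, which gives the two convergence statements and (B.4). □

**Lemma 9.** *Let $\mathbf M_N=s\,\mathrm{diag}(N,N,\mathbf C_0)$ for a fixed positive semi-definite $\mathbf C_0$, and let $\phi$ be admissible. Suppose that the square of each plate carries some plate of density at least $q_0$, and that $0<s\le\eta q_0/(8b)$. Then $B_\phi(\mathbf M_N)\to\mathbb E\phi(Z)$ in probability. Moreover, if $\mathbf x\in Q\times\{\mathbf u\}$ and $Q\times\{\mathbf u'\}$ is a plate of density $q$, then*

$$\Pr\big(|Z|>t+s\|\mathbf u-\mathbf u'\|_{\mathbf C_0}^2\mid\mathbf x\big)\le2e^{-\eta qt/(4s)}.\tag{B.5}$$

**Proof.** Let $E$ be the event that every plate carries at least two samples of each label. Its probability tends to one.

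The ball of squared radius $t+s\|\mathbf u-\mathbf u'\|_{\mathbf C_0}^2$ about $\mathbf x$ covers the part of $Q\times\{\mathbf u'\}$ within horizontal distance $\rho=\sqrt{t/(sN)}$. This part is either the whole plate or has area at least $\rho^2/2$. By Lemma 7(ii), the bound (B.5) holds with $z_1$ in place of $Z$ after intersecting with $E$. It passes to the limit.

The same bound makes $\phi(z_1)1_E$ uniformly integrable. Apply Lemmas 6(iii) and 8 to $\min(\phi,T)$, bound the remainder by Markov's inequality, and let $T\to\infty$. □

## Appendix C. A proof for Theorem 2

Choose $\delta>0$ and then $\alpha\in(0,1/4]$ so small that, with $\nu=\frac12+\frac{16\alpha}{(1-\alpha)\delta^2}$,

$$(1-\alpha)(1-4\delta)(1-\nu)>\tfrac12-\tfrac\varepsilon2.\tag{C.1}$$

We will take $\beta\le\alpha/2$, so the anchor and majority plates have density at least $\alpha/2$.

**Part (a).** Take $\mathbf M_N=s\,\mathrm{diag}(N,N,0)$. In the limit model $Z=sZ'$, where the law of $Z'$ depends only on $\alpha$ and $\eta$ and has exponential tails. On the majority square, $Z'$ is symmetric. On the other square, the two labels have rates $\pi\alpha(1-\eta)$ and $\pi\alpha\eta$. Hence

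$$\mathbb EZ'=\frac{1-2\eta}{\pi}\Big(\frac1\eta-\frac1{1-\eta}\Big)>0 .$$

Admissibility gives $|\phi(z)-\phi(0)|\le b'|z|e^{b|z|}$ for some $b'$. By dominated convergence, $(\mathbb E\phi(sZ')-\phi(0))/s\to\phi'(0)\mathbb EZ'<0$ as $s\downarrow0$. Fix $s\le\eta\alpha/(16b)$ such that $\mathbb E\phi(sZ')=\phi(0)-2\Delta$ with $\Delta>0$. Lemma 9 proves (a), and $\Delta$ does not depend on $\beta$, $K$ or $\tau$.

**The remaining parameters.** Put $c_0=e^{-64}/100$, and make the following choices in order.

1. Choose $\beta\in(0,\alpha/2]$ with $(1-3\beta)\phi(\beta)\ge\phi(0)-\varepsilon\Delta/2$.
2. Choose $r_0\ge1$ such that $T=\phi(-3r_0^2)$ satisfies $c_0\eta\beta T\ge\phi(0)$. This uses the unboundedness of $\phi$.
3. Choose $K$ with $2\exp(-\eta\alpha\beta^2K/(64r_0^2))\le\beta$.
4. Choose $\xi\in(0,1)$ such that (C.1) still holds with $\nu$ replaced by $\nu(1-\xi)^{-2}+\xi$.
5. Put $\kappa=16K/(\beta\xi)$ and $\tau=\min(\xi\delta/6,\ \xi/(4\kappa))$.

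**Part (b).** Write $\phi_T=\min(\phi,T)$. Since $B_\phi\ge B_{\phi_T}$, Lemma 6 reduces (b) to the following claim: for all large $N$, every $\mathbf M$ satisfies

$$\mathbb E\phi_T(z_1)\ge\phi(0)-\varepsilon\Delta/2\qquad\text{or}\qquad\Pr(z_1<0)\ge\tfrac12-\tfrac\varepsilon2.\tag{C.2}$$

If $\mathbf A=\mathbf 0$, then $z_1=0$ whenever every plate carries two samples of each label, and the first alternative holds. Otherwise, define $r$ by $Ng(r)=K/\beta$.

*Case 1: $\|(\mathbf w,1)\|_{\mathbf M}>2r$ for all $\mathbf w\in[-3,3]^2$.* A stack point and a point of any other plate differ by at least one in height and by at most three in each horizontal coordinate. Their distance therefore exceeds $2r$.

Consider a stack point at distance at least $1/4$ from the edges of its plate. Such points have total mass $\beta/4$. By Lemma 7(i), the balls of radii $r$ and $2r$ about it have masses at least $1/(16N)$ and at most $64/N$, respectively. Lemma 7(iii) gives $\Pr(z_1\le-3r^2)\ge c_0\eta\beta$ for large $N$. If $r\ge r_0$, it follows that $\mathbb E\phi_T(z_1)\ge\phi(0)$.

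If $r<r_0$, then (B.1) gives $Ng(\sqrt\beta)\ge K/r_0^2$. Apart from a set of mass $2\beta$, the vector $\mathbf x_1$ lies on the anchor or a majority plate at distance at least $\beta/4$ from its edges. Its ball of radius $\sqrt\beta$ then has mass at least $\alpha\beta^2K/(32r_0^2N)$. By Lemma 7(ii), $\Pr(z_1\le\beta)\ge1-3\beta$. The first alternative of (C.2) follows from the choice of $\beta$.

*Case 2: $\|(\mathbf w,1)\|_{\mathbf M}\le2r$ for some $\mathbf w\in[-3,3]^2$.* Let $\mathbf x$ lie on a majority plate at distance at least $\delta$ from its edges. Let $V(\rho)$ and $V'(\rho)$ be the areas in which the ball of radius $\rho$ about $\mathbf x$ meets this plate and the opposite majority plate. We claim that

$$V'(\rho)\ge(1-\xi)^2V(\rho)\qquad\text{for }\rho\ge r/\kappa.\tag{C.3}$$

To see this, shrink the first intersection toward $\mathbf x$ by the factor $1-\xi$. The image lies within $\mathbf M$-distance $(1-\xi)\rho$ of $\mathbf x$, and it stays at least $\xi\delta\ge6\tau$ from the edges. Now translate it by $\pm2\tau(\mathbf w,1)$ onto the plane of the opposite plate. This moves each horizontal coordinate by at most $6\tau$, and it has $\mathbf M$-length at most $4\tau r\le\xi\rho$. The translated set lies in the second intersection, which proves (C.3).

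Let $\mu(\rho)$ be the mass of the ball, and let $\mu'(\rho)$ be the part of this mass outside the opposite plate. For $\rho\ge r/\kappa$, Lemma 7(i) and (C.3) give

$$\mu'\le\Big(\frac{1-\alpha}2+\frac{16\alpha}{\delta^2}\Big)V,\qquad \mu\ge(1-\alpha)(1-\xi)^2V.$$

For $\rho<r/\kappa$, (B.1) gives $\mu'\le16g(r)/\kappa=\xi/N$. Thus $\mu'\le\nu(1-\xi)^{-2}\mu+\xi/N$ for every $\rho$.

The nearest neighbor of $\mathbf x$ lies outside the opposite plate with probability $\int f\,d\mu'$, where $f=(N-1)(1-\mu)^{N-2}$. The function $f$ decreases from $N-1$ to $0$, and $\int f\,d\mu=1$. Integration by parts bounds this probability by $\nu(1-\xi)^{-2}+\xi$. The choice of $\xi$ now gives $\psi(\mathbf M)>\frac12-\frac\varepsilon2$, and (B.2) gives the second alternative of (C.2). □

## Appendix D. A proof for Theorem 3

Put $\alpha=\varepsilon/20$. We first fix $s$ and $\Delta$ in terms of $\alpha$ and $\eta$. We then choose $\tau$ large, $d$ large, $\omega$ small and $\ell$ large, **in this order**. Each requirement below can be met in that order. In particular, we require $\omega\le1$, $\omega\tau\le1$, $\ell\ge4$ and $\beta\le\alpha$.

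Each anchor plate has density $\alpha/2$. The hub and the rim plates have density at least $q_*=\min(\alpha,2^{-d})/\omega^2$, and we require $q_*\ge\alpha/2$. The densities of the guard plates sum to $\beta/\omega^2$.

**Part (a).** Take $\mathbf M_N=s\,\mathrm{diag}(N,N,1,\dots,1)$. On an anchor, $Z=sZ'$, where $Z'$ is generated by two plates of rate $\pi\alpha/2$ with offsets $0$ and $1$. Its law depends only on $\alpha$ and $\eta$.

Let $X_+$ be the first point with label $y^*(\mathbf x)$, and let $X_-$ be the first point with the other label. Then

$$\Pr(X_+>t)=e^{-\frac{\pi\alpha}2((1-\eta)t+\eta(t-1)_+)}<e^{-\frac{\pi\alpha}2(\eta t+(1-\eta)(t-1)_+)}=\Pr(X_->t)$$

for $t>0$. So $\mathbb EZ'=(1-2\eta)(\mathbb EX_--\mathbb EX_+)>0$. Fix $s\le\eta\alpha/16$ such that $\mathbb Ee^{-sZ'}=1-3\Delta/\alpha$ with $\Delta>0$.

The anchors contribute $\alpha-3\Delta$ to $\mathbb Ee^{-Z}$. By (B.5), the hub and the rim contribute at most $(1-\alpha)\big(1+2/(\eta q_*/(4s)-1)\big)$. Applying (B.5) with the hub as the second plate, the guards contribute at most $3\beta e^{s\ell^2}\le3e^{-\ell^2}$. For small $\omega$ and large $\ell$, the total is at most $1-2\Delta$. Lemma 9 proves (a).

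**Part (b).** Put $\Delta'=\varepsilon\Delta/2$. By Lemma 6, it suffices to find $T$ such that, for all large $N$, the inequality $\mathbb E\min(e^{-z_1},T)\le1-\Delta'$ implies $\Pr(z_1<0)\ge1-R-\varepsilon/2$.

Suppose that no such $T$ exists. Then there is a sequence of metrics violating this implication, with $N\to\infty$ and $T\to\infty$. Let $\chi(z)=\max(-1,\min(z,1))$, so that $\min(e^{-z},2)\ge1-\chi(z)$. Along the sequence,

$$\limsup\Pr(z_1\le-t)\le e^{-t}\quad(t>0),\qquad\liminf\mathbb E\chi(z_1)\ge\Delta'.\tag{D.1}$$

We pass to subsequences freely.

*Step 1: the limit model applies.* In this step only, constants may depend on the whole distribution.

If $Ng(1)\to\infty$, then (B.1) and Lemma 7(i)–(ii) give $z_1\to0$ in probability, contrary to (D.1). So $Ng(1)$ is bounded, and $\mathbf A\ne\mathbf 0$. Define $r$ by $Ng(r)=1$. By (B.1), $r$ is bounded away from zero.

Apply Lemma 7(i) and (iii) to the central quarter of the hub. There are constants $c_1,c_2>0$ such that, for any fixed $\kappa>1$ and $H$ with $Ng(\kappa r)\le H$,

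$$\liminf\Pr\big(z_1\le-(\kappa^2-1)r^2\big)\ge c_1e^{-c_2H}.\tag{D.2}$$

Taking $\kappa=2$ and $H=4$ shows, by (D.1), that $r$ is bounded. We may thus assume $r\to r_\infty\in(0,\infty)$.

If $a_2$ were bounded, the second factor of $g(r)$ would be bounded away from zero. We could then take $H=c_3\kappa$ for every $\kappa$, and (D.2) would contradict (D.1) for large $\kappa$. Hence $a_2\to\infty$, and eventually $Nr^2=\sqrt{\det\mathbf A}$. This is (B.3) with $\lambda=\pi/r_\infty^2$.

By Lemma 8, the limit model satisfies $\Pr(Z\le-t)\le e^{-t}$ and $\mathbb E\chi(Z)\ge\Delta'$.

*Step 2: bounds on $\lambda$.* Require $\beta\le\Delta'/2$. All plates other than the guards have density at least $\alpha/2$. So (B.4) gives $\Delta'\le\beta+4/(\eta\alpha\lambda)$, and hence

$$\lambda\le\lambda_2:=8/(\eta\alpha\Delta').$$

Next, let $U$ be a set of mass at least $p$ on plates of density at least $q$. Suppose that at every $\mathbf x\in U$, the expected number of Poisson points in $[0,t]$ is at most $\Lambda$. With conditional probability at least $\eta\lambda q(t/2)e^{-\Lambda}$, the only point in $[0,t]$ is a miss in $[0,t/2]$. Comparing with $\Pr(Z\le-t/2)\le e^{-t/2}$ gives

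$$p\,\eta\lambda qt\le2e^{\Lambda-t/2}.\tag{D.3}$$

The plates $Q_j\times\{\mathbf 0\}$ with $j\ge1$ have total area one and the same $\mathbf u$. On their union, a given plate is therefore present on an area no larger than its own. So the total density of the present plates integrates to at most one over this union, and it is at most $2$ on at least half of it.

Apply (D.3) with $p=\alpha/4$, $q=\alpha/2$, $t=1/\lambda$ and $\Lambda=2$. This gives

$$\lambda\ge\lambda_1:=\big(4+2\ln(16/(\eta\alpha^2))\big)^{-1}.$$

Neither $\lambda_1$ nor $\lambda_2$ depends on $\tau$, $d$, $\omega$ or $\ell$.

*Step 3: the guards bound $\mathbf C$ and $\mathbf S$.* Let $D=2d+3$, which exceeds the diameter of the union of the squares. We claim that eventually

$$\|\mathbf C\|\le320,\qquad\|\mathbf S\|\le4D/\ell,\tag{D.4}$$

where the norms are spectral.

For any matrix $\mathbf L$, some $\boldsymbol\theta\in\Theta$ has $|\mathbf L\boldsymbol\theta|\ge\|\mathbf L\|/2$. Every non-guard plate has $|\mathbf u'|\le1$, so $|\mathbf L(\ell\boldsymbol\theta-\mathbf u')|\ge\ell\|\mathbf L\|/4$. If (D.4) fails along a subsequence, apply this to $\mathbf L=\mathbf C^{1/2}$ or $\mathbf L=\mathbf S$. We obtain a guard plate at which every non-guard plate is either absent or has offset at least $t=20\ell^2$.

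Require $\lambda_2\beta/\omega^2\le1/4$. Then (D.3) applies to this guard plate with $p=q=\beta/|\Theta|$ and $\Lambda=t/4$, giving

$$20\eta\lambda_1\ell^2e^{-4\ell^2}/|\Theta|^2\le2e^{-5\ell^2}.$$

This is false for large $\ell$, which proves (D.4). From now on, $\mathbf C$ and $\mathbf S$ denote the limits of these matrices.

The squares are at mutual distance at least one, and the shifts between non-guard plates are at most $8D/\ell$. For large $\ell$, it follows that at a non-guard point no non-guard plate over another square is present. Moreover, outside an exceptional set of mass $\delta_\ell$, all non-guard plates over the same square are present. We may take $\delta_\ell\to0$ as $\ell\to\infty$, uniformly over $\mathbf S$ satisfying (D.4).

*Step 4: the anchors force a large trace.* Let $\mathbf x$ be a non-exceptional point on an anchor over $Q_j$. The two plates over $Q_j$ have offsets $0$ and $C_{jj}$. Let $Z_0$ be the margin computed only from their points in $[C_{jj},\infty)$. On this half-line, hits and misses are independent processes with the same rate $\lambda\alpha/2$. Thus $Z_0$ is symmetric, and the later of the first hit and first miss has mean $C_{jj}+3/(\lambda\alpha)$.

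We have $Z=Z_0$ unless an anchor point falls below $C_{jj}$ or a guard point precedes that later point. Requiring $\beta/\omega^2\le1/2$, we obtain

$$\mathbb E[\chi(Z)\mid\mathbf x]\le2\Pr(Z\ne Z_0\mid\mathbf x)\le2\lambda_2C_{jj}+\frac{6\beta}{\alpha\omega^2}.$$

Put $\bar c=\operatorname{tr}\mathbf C/d$. Averaging over $j$, and using (B.4) on the hub and the rim, gives

$$\Delta'\le\mathbb E\chi(Z)\le\beta+\delta_\ell+\frac2{\eta\lambda_1q_*}+\frac{6\beta}{\alpha\omega^2}+2\lambda_2\bar c .$$

Choose $\omega$ and then $\ell$ so that the first four terms on the right sum to at most $\Delta'/2$. Then

$$c_*:=\Delta'/(4\lambda_2)\le\bar c\le320 ,$$

and $c_*$ does not depend on $\tau$, $d$, $\omega$ or $\ell$.

*Step 5: the hub captures the rim.* Let $\boldsymbol\sigma,\boldsymbol\sigma'$ be independent uniform sign vectors. The forms $\boldsymbol\sigma^T\mathbf C\boldsymbol\sigma$ and $\boldsymbol\sigma'^T\mathbf C\boldsymbol\sigma'$ have mean $\bar cd$ and variance at most $2\cdot320^2d$. The form $\boldsymbol\sigma^T\mathbf C\boldsymbol\sigma'$ has mean zero and variance at most $320^2d$.

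Conditioning both vectors to have a positive sum increases probabilities by a factor of at most four. By Chebyshev's inequality, for two independent rim plates, all three forms are within $0.1\bar cd$ of these means except with probability

$$\zeta=2000\cdot320^2/(c_*^2d).$$

Put $w=\omega^2\tau^2\bar c$. Outside this event, the hub has offset at most $1.1w$ from the first rim plate, and the second rim plate has offset at least $1.6w$ from it.

If the hub is present with offset at most $1.1w$, it has no point in $[0,1.5w]$ with probability at most $\exp(-0.4\lambda_1\alpha c_*\tau^2)$. Averaged over a rim point $\mathbf x$, the expected number of rim and guard points in $[0,1.5w]$ is at most

$$1.5w\lambda\,\omega^{-2}(\zeta+\beta)\le480\lambda_2\tau^2(\zeta+\beta).$$

No anchor is present. The rim has mass at least $1-3\alpha$, and its clean label is opposite to that of the hub. Lemma 8 therefore yields

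$$\lim\psi\ge1-3\alpha-\delta_\ell-\zeta-e^{-0.4\lambda_1\alpha c_*\tau^2}-480\lambda_2\tau^2(\zeta+\beta).$$

Choosing $\tau$, then $d$, and finally $\ell$ large makes each of the last four terms at most $\alpha$. Thus $\lim\psi\ge1-7\alpha>1-\varepsilon/2$. By (B.2), we eventually have $\Pr(z_1<0)\ge1-R-\varepsilon/2$, contrary to the choice of the sequence. □
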